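\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\PPZ}{\textsf{PPZ}}
\newcommand{\DEL}{\textsf{DEL}}
\newcommand{\DP}{\textsf{DEL-PPZ}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Tav}{T_{av}}

\title{A Short Analysis of a Randomized Algorithm for 3-SAT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghosh and Misra combined the algorithm of Paturi, Pudl\'ak and Zane with a
procedure that shortens clauses at random and solves the resulting 2-CNF. By
their main theorem, one iteration on a satisfiable 3-CNF with $n$ variables
succeeds with probability at least $\max\{(2/3)^{n\Tav},2^{-2n/3}\}$, where
$\Tav$ is the average number of critical clauses per critical variable. We give
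a self-contained half-page proof, made of one estimate per variable and one
application of Jensen's inequality. For a formula with $s$ solutions it yields
the known stronger bound $(s/2^n)^{2/3}$ in place of $2^{-2n/3}$ at no extra
cost. Two further claims of their paper are false: that the bounds are tight,
and that the first bound can always be multiplied by $s$. We give
counterexamples and prove a replacement. With $\Tav$ averaged over all
solutions, the success probability is at least $(s/2^n)^\gamma$ for an explicit
$\gamma<\min\{\Tav\log_2(3/2),2/3\}$. This restores their running-time bound
whenever $s\le2^{n/100}$.
\end{abstract}

\section{Introduction}

Satisfiability of formulas in conjunctive normal form (CNF) is NP-complete even
with at most three literals per clause \cite{Cook}, whereas two literals per
clause can be handled in linear time \cite{APT}. Work on 3-SAT therefore aims to
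lower the base of the exponential running time and to identify the features
that make an instance easy.

We omit polynomial factors in this overview. Monien and Speckenmeyer \cite{MS}
obtained time $1.619^n$ by branching. The randomized algorithm \PPZ{} of Paturi,
Pudl\'ak and Zane \cite{PPZ} takes time $2^{2n/3}$, and Calabro, Impagliazzo,
Kabanets and Paturi \cite{CIKP} sharpened this to $(2^n/s)^{2/3}$ for formulas
with $s$ solutions. Sch\"oning's random walk \cite{Schoning} takes time
$(4/3)^n$. The algorithm of Paturi, Pudl\'ak, Saks and Zane \cite{PPSZ}, as
analyzed by Hertli \cite{Hertli}, takes time $1.308^n$; later refinements
include \cite{SS,Scheder,JC}. Ghosh and Misra \cite{GM} interleaved \PPZ{} with
a second procedure, \DEL, to gain on formulas with few critical clauses. Their
algorithm, \DP, is the subject of this note.

We first fix notation. Logarithms are binary, and $\lambda=\log(3/2)$. The
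formula $\phi$ has variables $x_1,\dots,x_n$ with $n\ge1$, and each clause has
at most three literals, on distinct variables. Let $S$ be its set of solutions
and $s=|S|$. In the analysis we assume $s\ge1$. Under $\alpha\in S$, a clause is
\emph{critical for $x_i$} if its only true literal is on $x_i$. A variable is
\emph{critical} if it has such a clause, or equivalently if flipping it takes
$\alpha$ out of $S$. Let $c(\alpha)$ and $j(\alpha)$ count the critical clauses
and the critical variables. In \cite{GM}, $\Tav$ is the ratio
$c(\alpha)/j(\alpha)$, treated as if it were the same for all solutions. We set
\begin{equation}\label{eq:T}
 \Tav=\frac{\sum_{\alpha\in S}c(\alpha)}{\sum_{\alpha\in S}j(\alpha)}\ \ge\ 1,
\end{equation}
reading $0/0$ as $1$. The two definitions agree when the ratio is indeed
constant.

The procedure \PPZ{} sets the variables in a uniformly random order, simplifying
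the formula as it goes. A variable that occurs in a unit clause when its turn
comes is \emph{forced} to satisfy such a clause. Any other variable is
\emph{guessed} by a fair coin. The procedure \DEL{} removes a uniformly random
literal from each three-literal clause, independently, and solves the resulting
2-CNF. Thus critical clauses help \PPZ{} and hurt \DEL.

Let $\tau$ be the success probability of one iteration of \DP. The main theorem
of Ghosh and Misra \cite[Theorem~3.1]{GM} gives
$\tau\ge\max\{(2/3)^{n\Tav},2^{-2n/3}\}$. Their derivation follows the number of
critical clauses through all $n$ rounds. A shorter proof can be assembled from
earlier work by treating \DEL{} and \PPZ{} separately. On that route the
\PPZ{} part has three stages: a bound for each solution by Jensen's inequality,
a lemma on the shape of $S$, and a further inequality to sum over the solutions.
The lemma is either $\sum_{\alpha\in S}2^{j(\alpha)}\ge2^n$ or the
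edge-isoperimetric inequality of the cube \cite{Harper}. The former has an
inductive proof \cite{PPZ} and a short covering proof (see Schneider
\cite[Theorem~2]{Schneider}), but it gives only $2^{-2n/3}$. The latter gives
the dependence on $s$ \cite{CIKP}.

We replace the three stages by a single estimate, \eqref{eq:local} below, which
concerns one variable and is checked on at most two solutions at a time. Beyond
it we need only a telescoping product and the convexity of $2^{-x}$. What we
contribute here is the arrangement; the ingredients have precedents. The forcing
argument is from \cite{PPZ}, the bound for \DEL{} is from \cite{GM}, and the
bound $(s/2^n)^{2/3}$ is from \cite{CIKP}. The telescoping product and the
pairing of solutions are an elementary form of the entropy proof of the
edge-isoperimetric inequality (see \cite[Chapter~4]{BLM}). Applying Jensen's
inequality jointly to a random solution and a random order is also the method
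of \cite{SS}.

Not everything stated in \cite{GM} can be proved. Theorem~3.1 there ends by
asserting tightness on a parity formula, and Lemma~3.1 and Theorem~3.2 there
multiply $(2/3)^{n\Tav}$ by $s$. We show that these assertions are false. We then
prove a bound that is valid for every $s\ge1$, strictly improves the main
theorem, and recovers the factor $s$ when $s\le2^{n/100}$. We have not found this
bound in the literature. The short proof does not depend on it.

\paragraph{Organization.} Section~\ref{sec:alg} recalls the algorithm.
Section~\ref{sec:analysis} gives the short proof, followed by the
counterexamples and the corrected bound. Section~\ref{sec:end} contains closing
remarks.

\section{Combined algorithm}\label{sec:alg}

One iteration of \DP{} runs as follows.
\begin{enumerate}
\item Choose a uniformly random order $\pi$ of the variables.
\item For each variable in this order:
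 \begin{enumerate}
 \item Run \DEL{} on a copy of the current formula. If it finds a solution,
 return that solution together with the values already set.
 \item Otherwise force or guess the variable as in \PPZ, and simplify the
 current formula.
 \end{enumerate}
\item Return the resulting assignment if it satisfies $\phi$. Otherwise report
failure.
\end{enumerate}
An iteration takes polynomial time. Removing literals only strengthens a
formula, so every returned assignment satisfies $\phi$.

Call the $n$ runs of \DEL{} and the final check the $n+1$ \emph{tests}. For the
analysis, let the iteration continue even after a test has passed. The variables
are then set exactly as in \PPZ, and $\tau$ is the probability that at least one
test passes. In particular, any single test gives a lower bound on $\tau$.

\section{Analysis of the combined algorithm}\label{sec:analysis}

We use only the first test and the last. In the first test, a given solution
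$\alpha$ survives the deletions unless one of its critical clauses loses its true
literal. Each such clause keeps that literal with probability at least $2/3$,
independently of the others. Hence
\begin{equation}\label{eq:del}
 \tau\ge(2/3)^{c(\alpha)}\qquad\text{for every }\alpha\in S.
\end{equation}

For the last test, let $d(\alpha,\pi)$ be the number of variables that are
guessed when the variables receive their values in $\alpha\in S$ in the order
$\pi$. Along this run $\alpha$ satisfies the current formula, so every forced
value agrees with $\alpha$. Given $\pi$, the run therefore occurs with
probability $2^{-d(\alpha,\pi)}$. Take $\alpha$ uniform in $S$ and independent of
$\pi$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
 \tau\ \ge\ s\,\E\,2^{-d}\ \ge\ s\,2^{-\E d}.
\end{equation}
Let $g_i(\alpha)$ be the probability, over $\pi$, that $x_i$ is guessed in this
run. Among the solutions that agree with $\alpha$ on $x_1,\dots,x_{i-1}$, let
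$q_i(\alpha)$ be the fraction that also agree with it on $x_i$. These fractions
telescope: $q_1(\alpha)\cdots q_n(\alpha)=1/s$. We claim that for each $i$,
\begin{equation}\label{eq:local}
 \E\bigl[\,g_i+\tfrac13\log q_i\,\bigr]\le\tfrac23 .
\end{equation}
Pair up the solutions that differ only in $x_i$.
\begin{itemize}
\item An unpaired solution has a critical clause for $x_i$. With probability at
least $1/3$, the variable $x_i$ comes last in that clause and is forced. So
$g_i\le2/3$, while $\log q_i\le0$.
\item On a pair, the two values of $q_i$ add up to $1$, so their product is at
most $1/4$. Thus $\log q_i$ averages at most $-1$ over the pair, while $g_i\le1$.
\end{itemize}
This proves \eqref{eq:local}. Summing over $i$ gives
$\E d-\frac13\log s\le\frac23n$, and \eqref{eq:jensen} becomes
$\tau\ge(s/2^n)^{2/3}$. Together with \eqref{eq:del}, we have shown the following.

\begin{lemma}\label{lem:main}
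Let $\phi$ be a 3-CNF with $n$ variables and $s\ge1$ solutions. For every
solution $\alpha$,
\[
 \tau\ge\max\bigl\{(2/3)^{c(\alpha)},\ (s/2^n)^{2/3}\bigr\}.
\]
\end{lemma}

Since $j(\alpha)\le n$ always, some solution has $c(\alpha)\le n\Tav$. This gives
the bounds of \cite[Theorem~3.1]{GM}. They follow equally if $\Tav$ is read as
$c(\alpha)/j(\alpha)$ for any one solution $\alpha$.

\begin{theorem}\label{thm:main}
On every satisfiable 3-CNF with $n$ variables, one iteration of \DP{} succeeds
with probability at least
\[
 \max\bigl\{(2/3)^{n\Tav},\ 2^{-2n/3}\bigr\}.
\]
This bound equals $1.5^{-n}$ at $\Tav=1$, decreases to $2^{-2n/3}>1.5875^{-n}$ at
$\Tav=2/(3\lambda)$, and is constant from there on.
\end{theorem}

\paragraph{Two counterexamples.} Lemma~3.1 of \cite{GM} asserts that
$\tau\ge s(2/3)^{n\Tav}+(s/2^n)^{2/3}$, and Theorem~3.2 there asserts expected
time
\begin{equation}\label{eq:claimed}
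 \mathrm{poly}(n)\cdot\min\bigl\{(3/2)^{n\Tav}/s,\ (2^n/s)^{2/3}\bigr\}.
\end{equation}
The factor $s$ comes from adding \eqref{eq:del} over all solutions. These events
are not disjoint, because many solutions can survive the same deletions.

A \emph{parity block} consists of the four clauses on three variables that
exclude the assignments of even weight. A \emph{rigid block} consists of the
seven clauses that exclude the assignments other than $111$. Take $m$ parity
blocks and $r$ rigid blocks on disjoint variables, so that $n=3(m+r)$ and
$s=4^m$. In each block, the critical clauses of a solution are those that
exclude its three neighbors. Thus $c(\alpha)=j(\alpha)=n$ for every solution,
and $\Tav=1$.

For $r=0$, \PPZ{} guesses two variables of each block and forces the third
correctly, so $\tau=1$. Up to unused variables, this is the formula on which
\cite{GM} claims tightness. It also has $s(2/3)^n=(32/27)^m>1$, which refutes
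Lemma~3.1 of \cite{GM}.

Capping the claimed probability at $1$ does not help. For $m=8r$ we still have
$s(2/3)^n=\bigl((32/27)^8\cdot8/27\bigr)^r>1$, so \eqref{eq:claimed} is at most
polynomial. Fix $\pi$ and a test, and consider what each rigid block requires for
this test to pass. If none of its variables has been set, its three critical
clauses must keep their true literals, which has probability $8/27$. Otherwise
its first variable was guessed, and the guess must have been $1$. Different
blocks use independent coins, so $\tau\le(n+1)2^{-r}=(n+1)2^{-n/27}$.
Exponentially many iterations are needed, which refutes Theorem~3.2 of \cite{GM}.

\paragraph{The corrected bound.} We now use a test in the middle of the run. By
then many critical clauses have been shortened or satisfied, an effect that
\cite{GM} notes but leaves unused. As in \cite{PPSZ}, generate $\pi$ by giving
the variables independent uniform times in $[0,1]$. Fix $p\in(0,1)$, and let $A$
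be the set of indices with time below $p$.

The fractions $q_i$ let us avoid counting an event twice. Put
$w(\alpha)=\prod_{i\notin A}q_i(\alpha)$. For fixed $A$ and $\beta\in\{0,1\}^A$,
\begin{equation}\label{eq:weights}
 \sum_{\alpha\in S:\ \alpha|_A=\beta}w(\alpha)\le1 .
\end{equation}
To see this, build an assignment from $x_1$ to $x_n$. For $i\in A$, copy bit $i$
from $\beta$. For $i\notin A$, copy it from a uniformly random solution that
agrees with the bits chosen so far, and stop if there is none. Each $\alpha$ in
the sum is produced with probability $w(\alpha)$. This is the device behind
Shearer's inequality \cite{CGFS}.

Let $d_A(\alpha)$ count the variables of $A$ that are guessed in the run leading
to $\alpha$. Let $c_A(\alpha)$ count the critical three-literal clauses with no
variable in $A$. Given the times, consider the event that $A$ receives the values
$\beta$ and the next test passes. By the arguments for \eqref{eq:del} and
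\eqref{eq:jensen}, its probability is at least
$2^{-d_A(\alpha)-\lambda c_A(\alpha)}$ for every solution $\alpha$ that extends
$\beta$. (If $A$ contains every index, the next test is the final check.) These
events are disjoint for different $\beta$. So \eqref{eq:weights} gives
$\tau\ge s\,\E\bigl[w\,2^{-d_A-\lambda c_A}\bigr]$, and by Jensen's inequality
\[
 \log\tau\ \ge\ \log s+\E\log w-\E d_A-\lambda\,\E c_A .
\]
Write $J=\E\,j(\alpha)$. Then
\[
 \E\log w=-(1-p)\log s,\qquad
 \E d_A\le pn-\tfrac13p^3J,\qquad
 \E c_A\le(1-p)^3\,\Tav J .
\]
The first and third relations hold because each index avoids $A$ independently
with probability $1-p$. For the second, take a variable with a critical clause of
size $k\le3$. With probability $p^k/k\ge p^3/3$, the whole clause lies in $A$ and
this variable comes last, so it is forced. With $b=3\lambda\Tav$ we obtain
\begin{equation}\label{eq:middle}
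 \log\tau\ \ge\ -p\,(n-\log s)+\tfrac13\bigl(p^3-b(1-p)^3\bigr)J .
\end{equation}
The pairing used for \eqref{eq:local} shows that $-\E\log q_i$ is at least the
probability that $x_i$ is not critical. Summing over $i$ gives $J\ge n-\log s$.
Also $b>7/4$, since $(3/2)^{12}>2^7$. Choose $p=b/(1+b)$. The coefficient of $J$
in \eqref{eq:middle} is then $b(b-1)/\bigl(3(1+b)^2\bigr)>0$, and therefore
\[
 \tau\ge(s/2^n)^\gamma,\qquad\text{where}\quad
 \gamma=\frac{b}{1+b}-\frac{b(b-1)}{3(1+b)^2}
       =\frac23\Bigl(1-\frac1{(1+b)^2}\Bigr).
\]
For $b\ge1$, both $\gamma$ and $b/3-\gamma$ increase with $b$. Evaluating them at
$b=7/4$ gives $\gamma>70/121$ and $\lambda\Tav-\gamma>7/1452$. If
$s\le2^{n/100}$, it follows that
\[
 \log\frac{(s/2^n)^\gamma}{s(2/3)^{n\Tav}}
 =(\lambda\Tav-\gamma)\,n-(1-\gamma)\log s
 \ \ge\ \Bigl(\frac7{1452}-\frac{51}{12100}\Bigr)n\ >\ \frac n{2000}.
\]

Finally, repeat \DP{} until it succeeds, giving up after $\lceil n2^{2n/3}\rceil$
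iterations. This requires no knowledge of $s$ or $\Tav$. On a satisfiable formula
the expected number of iterations is at most $1/\tau$, and by
Theorem~\ref{thm:main} the probability of giving up is at most $e^{-n}$. We
summarize.

\begin{theorem}\label{thm:time}
Let $\phi$ be a 3-CNF with $n$ variables and $s\ge1$ solutions, let $\Tav$ be as
in \eqref{eq:T}, and put
\[
 \gamma=\frac23\Bigl(1-\frac1{(1+3\lambda\Tav)^2}\Bigr)
 <\min\Bigl\{\lambda\Tav,\ \frac23\Bigr\}.
\]
Then $\tau\ge(s/2^n)^\gamma$. Repeating \DP{} finds a solution with probability at
least $1-e^{-n}$, in an expected number of iterations at most $(2^n/s)^\gamma$.
If moreover $s\le2^{n/100}$, this number is at most the minimum in
\eqref{eq:claimed}, and
\[
 \bigl(1+2^{-n/2000}\bigr)\,\tau\ \ge\ s(2/3)^{n\Tav}+(s/2^n)^{2/3}.
\]
\end{theorem}

\section{Concluding remarks}\label{sec:end}

The proof of \eqref{eq:local} uses the clause size only through the probability
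$1/3$. With $1/k$ in its place, the same lines give the bound $(s/2^n)^{1-1/k}$
of \cite{CIKP} for \PPZ{} on $k$-CNF formulas.

Theorem~\ref{thm:time} shows that, with $\Tav$ as in \eqref{eq:T}, no formula
attains the bound of Theorem~\ref{thm:main}. At $\Tav=1$, for example, it gives
$\tau\ge1.494^{-n}$. These guarantees remain weaker than the worst-case bounds of
\cite{Schoning,Hertli} when $s$ is small. We chose $p$ to obtain a closed form and
did not optimize it, nor the range $s\le2^{n/100}$. We leave open the exact
exponent of \DP{} as a function of $\Tav$.

\end{document}
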